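# Differentially Private Learning of Misspecified Neurons: Optimal Rates without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private learning of a neuron when the labels need not follow the model. In the first part, we give an $(\epsilon,\delta)$-DP algorithm for arbitrary Lipschitz generalized linear losses, assuming neither convexity nor smoothness. On any compact set $\mathcal W$, its excess empirical risk is $\tilde O(\omega(\mathcal W)/(n\epsilon))$, where $\omega$ is the Gaussian width. This improves the privacy term on the ball from $d/(n\epsilon)$ to $\sqrt d/(n\epsilon)$, and the dimension-free term from $(n\epsilon)^{-1/3}$ to $(n\epsilon)^{-1/2}$. Both rates are optimal up to logarithms, even for convex losses. We then determine the cost of misspecification. If the regression function is within $L_2$ distance $M$ of a ReLU neuron, the dimension-free minimax excess risk is
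$$\tilde\Theta\Big(\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}+\sqrt{\frac M{n\epsilon}}\Big).$$
In the second and third parts, we apply the algorithm to two-layer and multi-layer networks. The results concern sample complexity, and our algorithms are not computationally efficient.

## I. Introduction

Under differential privacy (DP) [1], convex and non-convex optimization have different costs. On the unit ball of $\mathbb R^d$, privacy adds about $\sqrt d/(n\epsilon)$ to the excess risk of a convex Lipschitz loss [2]. For a general Lipschitz loss it adds about $d/(n\epsilon)$ [3].

The squared loss of a neuron $\sigma(\langle w,x\rangle)$ is non-convex, and for ReLU it is also non-smooth. Nevertheless, Shen, Wang, Xiang, Ying and Wang [4] obtained the dimension-free rate $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$ in the well-specified model, where $\mathbb E[y|x]$ is itself a neuron. In that model, a convex surrogate controls the excess risk. In the misspecified model the surrogate no longer does so. There they obtain a constant-factor approximation, for isotropic log-concave features and with a sample size that grows with $d$.

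This leaves a quantitative question. *How does the optimal private excess risk of a neuron change with the distance $M$ between the regression function and the model?* Two things are lost when $M>0$: the convex surrogate and the zero-mean residual. We show that losing the first costs only logarithmic factors, while losing the second costs an additional $\sqrt{M/(n\epsilon)}$. Our contributions are as follows.

1. We first consider generalized linear models (GLMs). We introduce a nested exponential mechanism that attains a Gaussian-width bound for every Lipschitz generalized linear loss on every compact set (Theorem 1). After a random projection, it attains the optimal rate of convex GLMs,
$$\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt\theta}{n\epsilon},\frac1{\sqrt{n\epsilon}}\Big\}\Big),$$
where $\theta$ bounds the expected rank of the data (Theorem 2). For the squared loss, we replace $(n\epsilon)^{-1/2}$ by $(n\epsilon)^{-2/3}+\sqrt{M/(n\epsilon)}$ (Theorem 3). A matching lower bound holds for ReLU (Theorem 4). Our algorithm outputs a weight vector, whereas the lower bound allows any predictor.

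2. For two-layer networks with $k$ hidden nodes, we obtain excess risk $\tilde O(\sqrt{k/n}+(k^2/(n\epsilon))^{2/3}+k\sqrt{M/(n\epsilon)})$. The output has the same architecture (Theorem 5).

3. For norm-bounded ReLU networks of fixed depth, with width $k$ and $P$ weights, we obtain the privacy term $\tilde O(\sqrt{kP}/(n\epsilon))$. The output satisfies the norm constraints (Theorem 6).

All proofs are in the appendices.

## II. Related Work

**Private non-convex learning.** For general Lipschitz losses, the exponential mechanism [5] has privacy term $\tilde O(d/(n\epsilon))$, and approximate DP does not improve it [3]. Gaussian-width bounds were proved for convex problems in [6]. A regularized exponential mechanism attains $\sqrt d/(n\epsilon)$ for convex losses [7], through an analysis that uses log-concavity. Ullah et al. [8] treat non-convex Lipschitz losses of linear predictors and networks. With public unlabeled data, they obtain a privacy term of order $(n\epsilon)^{-1/3}$.

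**DP-GLM.** For convex losses, rank-dependent and dimension-free optimal rates appear in [9], [10]. For non-convex GLMs, [9], [11] bound the gradient norm rather than the excess risk. Random projection followed by the exponential mechanism was used for margin bounds in [12], [13]. Applied to a Lipschitz GLM with projection dimension $m$, that method gives $\tilde O(m^{-1/2}+m/(n\epsilon))$, which is again $(n\epsilon)^{-1/3}$ at best. Ding et al. [14] improve [4] for well-specified ReLU regression under sub-Gaussian and symmetry assumptions. We know of no earlier rate that is tight in $M$.

**Sources of the techniques.** The recursion in Algorithm 1 has the form of the Parisi recursion for spin glasses [15]. Using Gaussian observations to concentrate an arbitrary measure is the idea of stochastic localization [16]. Bounding a free energy by a width through a transport inequality follows an idea in [17]. The projection step comes from [4], [10], and its use for rank bounds comes from [11]. The correlation between ReLU and parities was used for computational hardness in [18]. Our main new step is to show that the nested distribution is localized at every scale, whatever the objective, and that this implies privacy.

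## III. Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $n\epsilon\ge2$. Vector norms are Euclidean, and $c,C$ denote absolute constants. We write
$$\Lambda=\log(n\epsilon)\sqrt{\log(e/\delta)}.$$
The notation $\tilde O$ hides powers of $\log n$ and $\log(e/\delta)$.

**Definition 1 (DP [1]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ of size $n$ that differ in one record.

**Definition 2 (Risks).** For $D=(z_1,\dots,z_n)$, let $\hat L(w,D)=\frac1n\sum_i\ell(w;z_i)$. For records drawn i.i.d. from $\mathcal P$, let $L_{\mathcal P}(w)=\mathbb E\ell(w;z)$, which we assume finite. Let $w^*$ minimize $L_{\mathcal P}$ over $\mathcal W$. The excess risk of an output $\hat w$ is $\mathbb EL_{\mathcal P}(\hat w)-L_{\mathcal P}(w^*)$.

**Definition 3 (Gaussian width).** For compact $\mathcal W\subset\mathbb R^d$, let $\omega(\mathcal W)=\mathbb E\max_{w\in\mathcal W}\langle g,w\rangle$, where $g\sim\mathcal N(0,I_d)$.

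The diameter $\Delta$ of $\mathcal W$ is at most $\sqrt{2\pi}\,\omega(\mathcal W)$. By Sudakov's inequality, an $\eta$-separated subset $\mathcal C\subset\mathcal W$ satisfies $\log|\mathcal C|\le C\omega(\mathcal W)^2/\eta^2$ [19].

**Lemma 1 (Talagrand [20]).** For any law $\mu$ on $\mathbb R^d$ and any $r>0$, there is a coupling of $v\sim\mu$ and $g\sim\mathcal N(0,I_d)$ such that
$$\mathbb E\|v-rg\|^2\le2r^2\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,r^2I_d)\big).$$

When $\mu$ depends measurably on a parameter, the coupling can be chosen measurably [21, Cor. 5.22].

## IV. Private Non-convex GLMs

### A. General Constraint Sets

We begin with a condition that covers both GLMs and the networks of the later sections.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact, with diameter $\Delta>0$. For each record $z$, there is a set $\mathcal T_z$ of at most $K$ vectors, each of norm at most $G$, such that
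$$|\ell(w;z)-\ell(w';z)|\le\max_{a\in\mathcal T_z}|\langle a,w-w'\rangle|\qquad\text{for all }w,w'\in\mathcal W.$$

A generalized linear loss $\ell(w;x,y)=f(\langle w,x\rangle,y)$ satisfies this with $K=1$ whenever $\|x\|\le1$ and $f(\cdot,y)$ is $G$-Lipschitz.

The exponential mechanism must use a small inverse temperature, because one record's loss can vary by $G\Delta$ over $\mathcal W$. Suppose, however, that a previously sampled vector $v$ predicted $\langle w,x\rangle$ to within $r$. The remaining variation would be about $Gr$, and we could afford an inverse temperature of order $\epsilon/(Gr)$. Algorithm 1 samples such vectors at geometrically decreasing scales. Each one is scored by the soft minimum over all later choices.

---
**Algorithm 1: Nested Exponential Mechanism**

**Require:** $D$, $\ell$, $\mathcal W$, $G$, $K$, $\epsilon$, $\delta$.

1. Fix a maximal $\frac{\omega(\mathcal W)}{n\epsilon}$-separated set $\mathcal C\subset\mathcal W$, independently of $D$. Set $J=\lceil2\log_2(n\epsilon)\rceil$ and
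$$\kappa=\frac{\epsilon}{64G\sqrt{(J+1)\log(3K)\log(e/\delta)}},\qquad r_j=2^{-j}\Delta,\qquad\beta_j=\frac\kappa{r_j}.$$
2. For $1\le j\le J$, let $\nu_j$ be Lebesgue measure on $\mathbb R^d$ divided by $(2\pi r_j^2)^{d/2}$. Let $\nu_{J+1}$ be counting measure on $\mathcal C$, and write $w=v_{J+1}$.
3. With $F(w)=n\hat L(w,D)$, define
$$U_{J+1}(v_1,\dots,v_J,w)=F(w)+\sum_{j=1}^J\frac{\|v_j-w\|^2}{2\beta_jr_j^2}.$$
For $j=J+1,\dots,1$, define
$$U_{j-1}(v_1,\dots,v_{j-1})=-\frac1{\beta_j}\log\int e^{-\beta_jU_j(v_1,\dots,v_j)}\,d\nu_j(v_j).\tag{1}$$
4. For $j=1,\dots,J+1$, sample $v_j$ from the conditional $\nu_j$-density $p_j=e^{-\beta_j(U_j-U_{j-1})}$.

**Return** $w$.

---

Since $\mathcal C$ is finite, each $U_j$ lies between two positive definite quadratics in its Euclidean arguments, up to additive constants. Hence the densities are well defined and positive, and all moments are finite. Let $\mathcal F_j$ be the $\sigma$-field generated by $v_1,\dots,v_j$, with $\mathcal F_{-1}=\mathcal F_0$ trivial.

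The next lemma takes the place of log-concavity. It shows that $v_j$ predicts $w$ to within about $r_j$ in each fixed direction.

**Lemma 2 (Localization).** For every function $F:\mathcal C\to\mathbb R$, every $1\le j\le J$ and every $a\in\mathbb R^d$,
$$\mathbb E\big[e^{\langle a,v_j-w\rangle}\mid\mathcal F_{j-1}\big]\le e^{r_j^2\|a\|^2/2}.$$

The auxiliary vectors cost about as much as one Gaussian linear perturbation of $F$.

**Lemma 3 (Utility).** For every function $F:\mathcal C\to\mathbb R$,
$$\mathbb EF(w)\le\min_{\mathcal C}F+\frac{\sqrt J\,\omega(\mathcal W)}\kappa+\frac{\log|\mathcal C|}{\beta_{J+1}}.$$

**Theorem 1.** Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP. For every dataset $D$, its output $w\in\mathcal W$ satisfies
$$\mathbb E\hat L(w,D)-\min_{u\in\mathcal W}\hat L(u,D)\le\frac{CG\Lambda\sqrt{\log(3K)}\;\omega(\mathcal W)}{n\epsilon}.$$
For a $G$-Lipschitz generalized linear loss with $\|x\|\le1$, its excess population risk is at most
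$$\frac{2G\Delta}{\sqrt n}+\frac{CG\Lambda\,\omega(\mathcal W)}{n\epsilon}.$$

**Remark 1.** On the unit ball, the privacy term for GLMs is $\tilde O(\sqrt d/(n\epsilon))$. This matches the lower bound for linear losses [2]. The set $\mathcal W$ need not be convex either. For example, $s$-sparse unit vectors give $\tilde O(\sqrt{s\log(ed/s)}/(n\epsilon))$.

### B. Dimension-free Rates

For the rest of this section, $\mathcal W=\{w:\|w\|\le W\}$. As in [4], [10], the output may be any vector in $\mathbb R^d$, which is necessary for a dimension-free bound [2]. Let $\theta\ge1$ be an upper bound on the expected rank of $(x_1,\dots,x_n)$.

**Assumption 2.** We have $\|x\|\le1$ and $\ell(w;x,y)=f(\langle w,x\rangle,y)$. The function $f(\cdot,y)$ is $G$-Lipschitz on $[-4W,4W]$, and $|f(t,y)-f(0,y)|\le G|t|(1+|t|/W)$ for all $t$.

The quadratic growth allows the squared loss with an unbounded link such as ReLU.

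---
**Algorithm 2: Projected Nested Exponential Mechanism**

**Require:** $D$, $f$, $G$, $W$, $\epsilon$, $\delta$, and an integer $m\ge4\log n$.

1. Draw $\Phi\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,1/m)$ entries.
2. Replace each feature $x$ by $\tilde x=\Phi x\cdot\mathbf 1\{\|\Phi x\|\le2\}$.
3. Run Algorithm 1 on the ball of radius $2W$ in $\mathbb R^m$, with constants $(2G,1)$ in place of $(G,K)$. Call its output $\tilde w$.

**Return** $\hat w=\Phi^T\tilde w$.

---

**Lemma 4.** Under Assumption 2, Algorithm 2 is $(\epsilon,\delta)$-DP. Let
$$\mathcal E_m=CGW\Big(\frac1{\sqrt n}+\frac{\Lambda\sqrt m}{n\epsilon}\Big).$$

(a) If $m\ge32\theta+48\log n$, then $\mathbb EL_{\mathcal P}(\hat w)\le L_{\mathcal P}(w^*)+\mathcal E_m$.

(b) Let $(x,y)\sim\mathcal P$ be independent of $\Phi$, and put $\zeta=\langle\Phi w^*,\Phi x\rangle-\langle w^*,x\rangle$. Then $\mathbb E[\zeta|x,y]=0$, $\mathbb E[\zeta^2|x,y]\le2W^2/m$, and
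$$\mathbb EL_{\mathcal P}(\hat w)\le\mathbb Ef(\langle w^*,x\rangle+\zeta,y)+\mathcal E_m.$$

**Theorem 2.** Suppose that $\|x\|\le1$ and that $f(\cdot,y)$ is $G$-Lipschitz on $\mathbb R$. For a suitable $m$, Algorithm 2 satisfies
$$\mathbb EL_{\mathcal P}(\hat w)-L_{\mathcal P}(w^*)\le GW\cdot\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt\theta}{n\epsilon},\frac1{\sqrt{n\epsilon}}\Big\}\Big).$$

**Remark 2.** This rate is optimal up to logarithms already for convex $f$ [10]. So convexity affects the private minimax rate of Lipschitz GLMs by at most logarithmic factors.

### C. Misspecified Model

We now take $L_{\mathcal P}(w)=\mathbb E(\sigma(\langle w,x\rangle)-y)^2$. Define the misspecification level
$$M(\mathcal P)=\min_{\|w\|\le W}\Big(\mathbb E\big(\sigma(\langle w,x\rangle)-\mathbb E[y|x]\big)^2\Big)^{1/2}.$$
The risk minimizer $w^*$ attains this minimum. The well-specified model is the case $M(\mathcal P)=0$.

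**Assumption 3.** We have $\|x\|\le1$. The link $\sigma$ is $G_0$-Lipschitz, $|y|\le B$ and $|\sigma(0)|\le B$, where $G_0,B,W=O(1)$.

The link need not be monotone or bounded.

**Theorem 3.** Suppose that Assumption 3 holds and that $M(\mathcal P)\le M$ for a known $M$. For a suitable $m$, Algorithm 2 is $(\epsilon,\delta)$-DP and
$$\mathbb EL_{\mathcal P}(\hat w)-L_{\mathcal P}(w^*)\le\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt\theta}{n\epsilon},\ \frac1{(n\epsilon)^{2/3}}+\sqrt{\frac M{n\epsilon}}\Big\}\Big).$$
If $\sigma$ has an $O(1)$-Lipschitz derivative, the term containing $M$ can be omitted.

For ReLU, that term is necessary. Its kink gives it a sizable correlation with parities of high degree. We hide one parity in each of many blocks of coordinates. A neuron can use all of them at once, while each block has too few records for a private learner to identify its parity.

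**Theorem 4.** Let $\sigma(t)=\max\{0,t\}$, $W=B=1$, $M\in[0,1]$ and $\delta\le1/n$, and let $n\epsilon$ exceed an absolute constant. Consider any $(\epsilon,\delta)$-DP algorithm that outputs a function $h:\mathbb R^d\to\mathbb R$. There is a distribution satisfying Assumption 3 and $M(\mathcal P)\le M$ such that
$$\mathbb E(h(x)-y)^2-L_{\mathcal P}(w^*)\ge\frac c{\log^{5/2}(n\epsilon)}\min\Big\{\frac{\sqrt d}{n\epsilon},\ \frac1{(n\epsilon)^{2/3}}+\sqrt{\frac M{n\epsilon}}\Big\}.$$
If $d\ge\sqrt n$, there is also a well-specified distribution on which the excess risk is at least $c/\sqrt n$.

**Remark 3.** Taking $d=\theta$ shows that the privacy term of Theorem 3 is optimal, up to logarithms, for every rank and every $M\le1$. When $d$ is unrestricted and $\delta\le1/n$ is inverse polynomial in $n$, we obtain the minimax rate in the abstract. Thus the privacy term $(n\epsilon)^{-2/3}$ of [4] survives until $M\approx(n\epsilon)^{-1/3}$. It then grows to $(n\epsilon)^{-1/2}$ at constant $M$.

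## V. Extension to Two-layer Neural Networks

Following [4], consider the class $\mathcal H_k$ of networks
$$h(x)=\sigma_2\Big(\sum_{t=1}^kb_t\,\sigma_1(\langle a_t,x\rangle)\Big),\qquad\|a_t\|\le1,\quad\|b\|\le1,$$
with the squared loss. Here $\|x\|\le1$ and $y\in[0,1]$. The activation $\sigma_1$ is $1$-Lipschitz with $|\sigma_1(0)|\le1$, and $\sigma_2:\mathbb R\to[0,1]$ is $O(1)$-Lipschitz. Each record's loss depends on $2k$ linear forms in the weights, so Assumption 1 holds with $\log K=O(k)$.

**Theorem 5.** Suppose that $\mathbb E[y|x]$ is within a known $L_2$ distance $M$ of $\mathcal H_k$. There is an $(\epsilon,\delta)$-DP algorithm whose output $\hat h$ satisfies
$$\mathbb EL_{\mathcal P}(\hat h)-\min_{h\in\mathcal H_k}L_{\mathcal P}(h)\le\tilde O\Big(\sqrt{\frac kn}+\Big(\frac{k^2}{n\epsilon}\Big)^{2/3}+k\sqrt{\frac M{n\epsilon}}\Big).$$
The output has $k$ hidden nodes and the same activations. Its first-layer weights may exceed the norm bound.

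**Remark 4.** For $M=0$, excess risk $\alpha$ is reached with $\tilde O(k/\alpha^2+k^2/(\epsilon\alpha^{3/2}))$ samples. The bound of [4] for ReLU hidden nodes is exponential in $k/\alpha$.

## VI. Private Multi-layer Neural Networks

Consider ReLU networks $x\mapsto\mathbf W_L\sigma(\cdots\sigma(\mathbf W_1x))$ with $\|x\|\le1$, hidden width $k$, one output and $P$ weights in total. Let $\mathcal W$ consist of the weights with $\|\mathbf W_l\|_F\le R$ for all $l$. The loss is $S$-Lipschitz in the prediction and need not be convex.

**Theorem 6.** With suitable $G$ and $K$, Algorithm 1 is $(\epsilon,\delta)$-DP and returns weights in $\mathcal W$ with excess risk at most
$$CSR^L\Big(\sqrt{\frac Ln}+\frac{\Lambda L^{3/2}\sqrt{(k+\log L)P}}{n\epsilon}\Big).$$

**Remark 5.** For fixed $S,R,L$, the privacy term is $\tilde O(\sqrt{kP}/(n\epsilon))$, compared with $\tilde O(P/(n\epsilon))$ for the exponential mechanism. We do not claim that Theorems 5 and 6 are optimal in $k$.

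## VII. Conclusion

Under approximate DP, Lipschitz GLMs attain the optimal convex rates up to logarithms without being convex or smooth. For a ReLU neuron, misspecification adds $\tilde\Theta(\sqrt{M/(n\epsilon)})$ to the dimension-free rate. We have not determined the optimal logarithmic factors. Our mechanism enumerates a net and is not efficient, and training a misspecified ReLU is NP-hard even without privacy [22]. It remains open which distributional assumptions allow these rates in polynomial time.

## Appendix A. Omitted Proofs in Section IV

**Proof of Lemma 2.** Fix $j$ and $a$. For $k\ge j$, let $U_k^a$ be $U_k$ with its argument $v_j$ replaced by $v_j-r_j^2a$. Put $U_{j-1}^a=U_{j-1}$. These functions also satisfy recursion (1) at levels $k\ge j$. For $k>j$ this is immediate, and for $k=j$ it follows from translation invariance of $\nu_j$.

Let $\Gamma_k=U_k^a-U_k$. For $j\le k\le J+1$,
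$$\mathbb E[e^{-\beta_k\Gamma_k}\mid\mathcal F_{k-1}]=\int e^{-\beta_k(U_k^a-U_{k-1})}\,d\nu_k=e^{-\beta_k\Gamma_{k-1}}.$$
Since $\beta_j\le\beta_k$, the map $s\mapsto s^{\beta_j/\beta_k}$ is concave. Jensen's inequality gives
$$\mathbb E[e^{-\beta_j\Gamma_k}\mid\mathcal F_{k-1}]\le e^{-\beta_j\Gamma_{k-1}}.$$
Iterating and using $\Gamma_{j-1}=0$, we obtain $\mathbb E[e^{-\beta_j\Gamma_{J+1}}\mid\mathcal F_{j-1}]\le1$. The definition of $U_{J+1}$ gives
$$-\beta_j\Gamma_{J+1}=\langle a,v_j-w\rangle-r_j^2\|a\|^2/2,$$
which proves the lemma. ∎

**Proof of Lemma 3.** For any $u\in\mathcal C$ and $0\le j\le J$,
$$U_j\le F(u)+\sum_{i=1}^j\frac{\|v_i-u\|^2}{2\beta_ir_i^2}.$$
For $j=J$, this follows by keeping only the term $w=u$ in (1). For smaller $j$, it follows by backward induction, because $\int e^{-\|v-u\|^2/(2r_j^2)}d\nu_j(v)=1$. In particular, $U_0\le\min_{\mathcal C}F$.

Telescoping gives $U_0=U_{J+1}+\sum_{j=1}^{J+1}\beta_j^{-1}\log p_j$. Also, $\mathbb E\log p_{J+1}\ge-\log|\mathcal C|$. Therefore
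$$\mathbb EF(w)\le\min_{\mathcal C}F+\frac{\log|\mathcal C|}{\beta_{J+1}}-\sum_{j=1}^J\frac1{\beta_j}\mathbb E\Big[\log p_j+\frac{\|v_j-w\|^2}{2r_j^2}\Big].\tag{2}$$

For each $j\le J$, apply Lemma 1 with $r=r_j$ to the conditional law of $v_j$ given $\mathcal F_{j-1}$. Draw $g_j$ from this coupling given $v_1,\dots,v_j$, using fresh randomness. Conditionally on $(v_i,g_i)_{i<j}$, the vector $g_j$ is standard Gaussian. Hence $g_1,\dots,g_J$ are independent standard Gaussians.

The law $\mathcal N(0,r_j^2I_d)$ has $\nu_j$-density $e^{-\|v\|^2/(2r_j^2)}$, so Lemma 1 gives
$$\mathbb E\log p_j\ge\frac{\mathbb E\|v_j-r_jg_j\|^2-\mathbb E\|v_j\|^2}{2r_j^2}.$$
We also have the identity
$$\|v-rg\|^2-\|v\|^2+\|v-w\|^2=\|v-rg-w\|^2-2r\langle g,w\rangle.$$
Thus the $j$-th expectation in the sum in (2) is at least $-\mathbb E\langle g_j,w\rangle/r_j$. Since $\beta_jr_j=\kappa$ and $w\in\mathcal W$, the last term of (2), with its sign, is at most
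$$\frac1\kappa\,\mathbb E\Big\langle\sum_{j=1}^Jg_j,\,w\Big\rangle\le\frac{\sqrt J\,\omega(\mathcal W)}\kappa.\qquad∎$$

**Proof of Theorem 1.** We first prove privacy. Let $D'$ be obtained from $D$ by replacing $z$ with $z'$, and put $\phi=\ell(\cdot;z')-\ell(\cdot;z)$. For $t\in[0,1]$, run the mechanism with objective $F+t\phi$. Write $\mathbb E_t$ for expectation and $p^{(t)}$ for the joint density of $(v_1,\dots,v_{J+1})$.

*Step 1: the derivative of the log-density.* Differentiating (1) and using backward induction gives
$$\partial_tU_j=Q_j:=\mathbb E_t[\phi(w)\mid\mathcal F_j].$$
Differentiation under the integral is valid because these derivatives are bounded by $\max_{\mathcal C}|\phi|$. Hence
$$\Psi:=\partial_t\log p^{(t)}=-\sum_{j=0}^JZ_j,\qquad Z_j=\beta_{j+1}(Q_{j+1}-Q_j).$$

*Step 2: each increment is sub-Gaussian.* Define the seminorm $\rho(u)=2\max_{a\in\mathcal T_z\cup\mathcal T_{z'}}|\langle a,u\rangle|$. By Assumption 1, $\phi$ is $1$-Lipschitz on $\mathcal C$ with respect to $\rho$. Its extension $\bar\phi(v)=\min_{u\in\mathcal C}\{\phi(u)+\rho(v-u)\}$ therefore satisfies
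$$|\phi(w)-\bar\phi(v)|\le\rho(w-v)\qquad(w\in\mathcal C,\ v\in\mathbb R^d).$$
Fix any $v_0\in\mathcal C$, and let $Y_j=\phi(w)-\bar\phi(v_j)$ for $0\le j\le J$.

Let $j\ge1$, $\|a\|\le G$ and $X=\langle a,v_j-w\rangle$. Let $\xi$ be an independent standard Gaussian scalar. Lemma 2 applies to $F+t\phi$, and gives
$$\mathbb E_t\big[e^{X^2/(4G^2r_j^2)}\mid\mathcal F_{j-1}\big]=\mathbb E_\xi\,\mathbb E_t\big[e^{\xi X/(\sqrt2Gr_j)}\mid\mathcal F_{j-1}\big]\le\mathbb Ee^{\xi^2/4}=\sqrt2.$$
Summing over at most $2K$ vectors $a$ yields $\mathbb E_t[e^{Y_j^2/(16G^2r_j^2)}\mid\mathcal F_{j-1}]\le3K$. With $q=\log(3K)\ge1$, Jensen's inequality gives
$$\mathbb E_t\big[e^{Y_j^2/(16qG^2r_j^2)}\mid\mathcal F_{j-1}\big]\le e.\tag{3}$$
This also holds for $j=0$, since $|Y_0|\le2Gr_0$.

The variable $\bar\phi(v_j)$ is $\mathcal F_j$-measurable, so
$$Z_j=\beta_{j+1}\big(\mathbb E_t[Y_j\mid\mathcal F_{j+1}]-\mathbb E_t[Y_j\mid\mathcal F_j]\big).$$
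Put $s=16\kappa G\sqrt q$, and note that $\beta_{j+1}r_j=2\kappa$. The function $u\mapsto e^{u^2}$ is convex and even. Hence (3) implies $\mathbb E_t[e^{Z_j^2/s^2}\mid\mathcal F_{j-1}]\le e$.

We also have $\mathbb E_t[Z_j\mid\mathcal F_{j-1}]=0$. It follows that
$$\mathbb E_t[e^{\lambda Z_j}\mid\mathcal F_{j-1}]\le e^{\lambda^2s^2}\qquad(\lambda\in\mathbb R).\tag{4}$$
Indeed, for $|\lambda|s\le1$, use $e^u\le u+e^{u^2}$ and Jensen's inequality. For $|\lambda|s>1$, use $\lambda Z_j\le\lambda^2s^2/2+Z_j^2/(2s^2)$ and Jensen's inequality.

*Step 3: summing the increments.* Since $Z_{j-2}$ is $\mathcal F_{j-1}$-measurable, we can iterate (4) separately over even and odd indices. Cauchy–Schwarz then gives
$$\mathbb E_te^{\lambda\Psi}\le e^{2\lambda^2s^2(J+1)}=e^{\lambda^2\mu^2/2},\qquad\mu=2s\sqrt{J+1}=\frac\epsilon{2\sqrt{\log(e/\delta)}}.$$

*Step 4: integrating in $t$.* Let $E$ be a nonempty proper subset of $\mathcal C$, and let $\pi(t)=\Pr_t(w\in E)\in(0,1)$. Then $\pi'/\pi=\mathbb E_t[\Psi\mid w\in E]$. Jensen's inequality gives, for all real $\lambda$,
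$$\lambda\pi'/\pi\le\log(1/\pi)+\lambda^2\mu^2/2.$$
Optimizing over $\lambda$ yields $|\pi'|/\pi\le\mu\sqrt{2\log(1/\pi)}$. Equivalently, $t\mapsto\sqrt{2\log(1/\pi(t))}$ is $\mu$-Lipschitz. If $\pi(0)>\delta$, it follows that
$$\log\frac{\pi(0)}{\pi(1)}\le\mu\sqrt{2\log(1/\delta)}+\frac{\mu^2}2\le\frac\epsilon{\sqrt2}+\frac{\epsilon^2}8\le\epsilon.$$
In all cases, $\pi(0)\le e^\epsilon\pi(1)+\delta$. This proves privacy.

We next prove utility. The function $F$ is $nG$-Lipschitz, so $\min_{\mathcal C}F\le\min_{\mathcal W}F+G\omega(\mathcal W)/\epsilon$. Sudakov's inequality gives $\log|\mathcal C|\le C(n\epsilon)^2$, while $1/\beta_{J+1}\le\Delta/(\kappa(n\epsilon)^2)$. Hence the last term in Lemma 3 is at most $C\omega(\mathcal W)/\kappa$. Substituting $\kappa$ and dividing by $n$ proves the empirical bound.

Since $\mathbb E\min_u\hat L(u,D)\le L_{\mathcal P}(w^*)$, the excess population risk is at most the empirical bound plus
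$$\mathbb E\sup_{u\in\mathcal W}\big(L_{\mathcal P}(u)-\hat L(u,D)\big).\tag{5}$$
For a generalized linear loss, symmetrization and Lipschitz contraction [23] bound (5) by
$$\frac{2G}n\,\mathbb E\sup_{u\in\mathcal W}\Big\langle u,\sum_i\xi_ix_i\Big\rangle\le\frac{2G\Delta}{\sqrt n},$$
where the $\xi_i$ are independent random signs. ∎

**Proof of Lemma 4.** For every fixed $\Phi$, we have $|\langle u,\tilde x\rangle|\le4W$ whenever $\|u\|\le2W$. So Assumption 1 holds with $\mathcal T_z=\{G\tilde x\}$, and Theorem 1 gives privacy.

For utility, subtract $f(0,y)$ so that $f(0,y)=0$. For $\|x\|\le1$, we have $\Pr(\|\Phi x\|>2)\le e^{-m/2}\le n^{-2}$ and $\mathbb E\|\Phi x\|^4\le3$. The growth condition and Cauchy–Schwarz give
$$\mathbb E\sup_{\|u\|\le2W}\big|f(\langle u,\Phi x\rangle,y)-f(\langle u,\tilde x\rangle,y)\big|\le5GW\,\mathbb E\big[\|\Phi x\|^2\mathbf 1\{\|\Phi x\|>2\}\big]\le\frac{9GW}n.$$
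Apply the empirical bound of Theorem 1 and the bound on (5), conditionally on $\Phi$. The ball has width at most $2W\sqrt m$. Thus, for any $u=u(\Phi,D)$ with $\|u\|\le2W$,
$$\mathbb EL_{\mathcal P}(\hat w)\le\mathbb E\hat L(\Phi^Tu,D)+\mathcal E_m.\tag{6}$$
Below, further errors of order $GW/n$ are absorbed into $\mathcal E_m$.

(a) Let $r$ be the rank of the features. Deleting one feature lowers $r$ by zero or one, and at most $r$ features lower it. Hence $r$ is self-bounding, and [23, Thm. 6.12] gives
$$\Pr(r\ge\mathbb Er+s)\le\exp\Big(-\frac{s^2}{2\mathbb Er+2s/3}\Big).$$
Taking $s=\theta+3\log n$ shows that $r\le m/16$ with probability at least $1-1/n$.

Let the columns of $V\in\mathbb R^{d\times r}$ be an orthonormal basis for the span of the features. The smallest singular value of $\Phi V$ is at least $1-\sqrt{r/m}-1/4$, except with probability $e^{-m/32}\le1/n$ [24].

On both events, the equation $(\Phi V)^Tu=V^Tw^*$ has a solution with $\|u\|\le2W$. It satisfies $\hat L(\Phi^Tu,D)=\hat L(w^*,D)$. Otherwise, take $u=0$, which increases the empirical risk by at most $GW$. Now apply (6).

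(b) The variable $\langle\Phi w^*,\Phi x\rangle$ has conditional mean $\langle w^*,x\rangle$ and conditional variance $(\|w^*\|^2\|x\|^2+\langle w^*,x\rangle^2)/m$. This gives the two moment claims.

Take $u=\Phi w^*\mathbf 1\{\|\Phi w^*\|\le2W\}$ in (6). The growth condition gives $\mathbb Ef(\langle\Phi w^*,\Phi x\rangle,y)^2\le CG^2W^2$. By Cauchy–Schwarz, removing the indicator changes the expected loss by at most $CGW/n$. ∎

**Proof of Theorem 2.** For the rank bound, use Lemma 4(a) with $m=\lceil32\theta+48\log n\rceil$. For the other bound, Lemma 4(b) gives excess risk at most $GW\sqrt{2/m}+\mathcal E_m$, and we take $m=\lceil n\epsilon+4\log n\rceil$. We use whichever choice gives the smaller bound. ∎

**Proof of Theorem 3.** Assumption 2 holds with $G=4G_0(B+2G_0W)$. Lemma 4 gives privacy and the rank bound.

Put $t=\langle w^*,x\rangle$ and $\eta=\sigma(t+\zeta)-\sigma(t)$. Then $\mathbb E\eta^2=O(1/m)$. Since $\eta$ depends only on $(\Phi,x)$,
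$$\mathbb E(\sigma(t+\zeta)-y)^2-L_{\mathcal P}(w^*)=\mathbb E\eta^2+2\,\mathbb E\big[\eta\,(\sigma(t)-\mathbb E[y|x])\big].\tag{7}$$
By Cauchy–Schwarz and Lemma 4(b), the excess risk is
$$O\Big(\frac1m+\frac M{\sqrt m}+\frac1{\sqrt n}+\frac{\Lambda\sqrt m}{n\epsilon}\Big).$$
Take $m=\lceil(n\epsilon)^{2/3}+Mn\epsilon+4\log n\rceil$.

If $\sigma'$ is $O(1)$-Lipschitz, then $\mathbb E[\zeta|x]=0$ gives $|\mathbb E[\eta|x]|=O(1/m)$. So (7) is $O(1/m)$, and we take $m=\lceil(n\epsilon)^{2/3}+4\log n\rceil$. ∎

For the lower bound, write $N=n\epsilon$. We use the following form of a coupling bound of Karwa and Vadhan [25].

**Lemma 5.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP with $\delta\le1/n$, and let $\mathrm{TV}(\mathcal P,\mathcal Q)\le1/(2N)$. For every $[0,1]$-valued function $\varphi$ of the output,
$$\mathbb E_{\mathcal P^n}\varphi\le e\Big(\mathbb E_{\mathcal Q^n}\varphi+\frac1{2N}\Big).$$

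*Proof.* Let $\tau=\mathrm{TV}(\mathcal P,\mathcal Q)$. Write $\mathcal P=(1-\tau)\mathcal R+\tau\mathcal P'$ and $\mathcal Q=(1-\tau)\mathcal R+\tau\mathcal Q'$. Fix the laws of all records but one, and let $a_\mu$ be the expectation of $\varphi$ when that record has law $\mu$.

Privacy gives $a_{\mathcal P'}\le e^\epsilon\min\{a_{\mathcal R},a_{\mathcal Q'}\}+\delta$. This minimum is at most $a_{\mathcal Q}$, and $e^\epsilon-1\le2\epsilon$. Hence
$$a_{\mathcal P}-a_{\mathcal Q}=\tau(a_{\mathcal P'}-a_{\mathcal Q'})\le\tau(2\epsilon a_{\mathcal Q}+\delta).$$
Replacing the records one at a time gives $\mathbb E_{\mathcal P^n}\varphi\le e^{2N\tau}(\mathbb E_{\mathcal Q^n}\varphi+n\tau\delta)$. ∎

**Proof of Theorem 4.** All labels below lie in $\{-1,1\}$. We may assume $|h|\le1$, since clipping preserves privacy and does not increase the risk. Set $k=2\lceil\log_2N\rceil$ and
$$T=\max\Big\{1,\Big\lfloor\min\Big\{\frac d{2k},\max\{N^{2/3},MN\}\Big\}\Big\rfloor\Big\}.$$
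Then $T\ge\frac1{4k}\min\{d,\max\{N^{2/3},MN\}\}$. So for the first claim it suffices to prove a lower bound of $\sqrt T/(8k^2N)$.

**Case 1: $T\le N^{2/3}$.** Let $p=T^{3/2}/N\le1$. Let $x=e_i$ with probability $p/T$ for each $i\le T$, and let $x=0$ otherwise. Choose $w$ uniformly from $\{0,T^{-1/2}\}^T$, and let $\mathbb E[y|x]=\sigma(\langle w,x\rangle)$. This model is well-specified.

Changing one coordinate $w_i$ changes the distribution by $1/(2N)$ in total variation. By Lemma 5, the two error probabilities of any private test between these distributions sum to at least $1/e-1/(2N)\ge1/4$.

Apply this to the test $h(e_i)>1/(2\sqrt T)$. An error implies $(h(e_i)-w_i)^2\ge1/(4T)$. The excess risk, averaged over $w$, is therefore at least
$$\frac pT\sum_{i=1}^T\mathbb E(h(e_i)-w_i)^2\ge\frac p{32T}=\frac{\sqrt T}{32N}\ge\frac{\sqrt T}{8k^2N}.$$

**Case 2: $T>N^{2/3}$.** Here $2kT\le d$ and $T\le MN$. In particular, $M\ge T/N\ge T^{-1/2}$. Let $p=T/(MN)\le1$.

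Take $T$ disjoint blocks of coordinates, each made of $k$ pairs. With probability $p/T$ for each $i$, let $x$ equal $u/\sqrt{2k}$ on block $i$ and zero elsewhere, where $u$ is uniform on $\{-1,1\}^{k\times2}$. Otherwise, let $x=0$ and let $y$ be a fair sign.

For $s\in\{1,2\}^k$, put $\chi_s(u)=\prod_{l=1}^ku_{l,s_l}$. These $2^k$ parities are orthonormal. Choose $s^1,\dots,s^T$ independently and uniformly, and set $\mathbb E[y|x]=M\chi_{s^i}(u)$ on block $i$. Comparison with the zero neuron shows that $M(\mathcal P)\le M$.

*A private predictor gains little over zero.* Let $h_i(u)$ be the value of $h$ on block $i$, and let $\hat h_i(s)=\mathbb E_u[h_i(u)\chi_s(u)]$. Then
$$L_{\mathcal P}(h)-L_{\mathcal P}(0)\ge-\frac{2pM}T\sum_{i=1}^T|\hat h_i(s^i)|.$$
Let $\mathcal Q_i$ be obtained from $\mathcal P$ by making the labels on block $i$ fair signs. It does not depend on $s^i$, and $\mathrm{TV}(\mathcal P,\mathcal Q_i)=pM/(2T)=1/(2N)$.

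For any fixed $h$, Bessel's inequality shows that the average of $|\hat h_i(s)|$ over $s$ is at most $2^{-k/2}\le1/N$. Apply Lemma 5 for each fixed $(s^1,\dots,s^T)$ and then average. This gives $\mathbb E|\hat h_i(s^i)|\le3e/(2N)\le5/N$. Hence
$$\mathbb E[L_{\mathcal P}(h)-L_{\mathcal P}(0)]\ge-\frac{10T}{N^2}.\tag{8}$$

*A neuron gains more.* Let $\xi_1,\dots,\xi_k$ be independent random signs. For an even integer $a$,
$$\mathbb E[\sigma(a+\xi_1+\xi_2)\,\xi_1\xi_2]=\frac{\sigma(a+2)-2\sigma(a)+\sigma(a-2)}4=\frac12\mathbf 1\{a=0\}.$$
Since $k$ is even, $\xi_3+\dots+\xi_k$ is even. On the event that this sum is zero, the product $\xi_3\cdots\xi_k$ is constant. Therefore
$$c_k:=\Big|\mathbb E\Big[\sigma\Big(\sum_l\xi_l\Big)\prod_l\xi_l\Big]\Big|=\frac12\Pr(\xi_3+\dots+\xi_k=0)\ge\frac1{2\sqrt{2k}}.$$
Negating one summand inside $\sigma$ reverses the sign of this correlation. Also, $\mathbb E\sigma(\sum_l\xi_l)^2=k/2$.

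Let $t=(2k^3T)^{-1/2}$. On block $i$, give $w$ the entries $\pm t\sqrt{2k}$ at the $k$ coordinates selected by $s^i$, and zeros elsewhere. Choose the signs so that the correlation with $\chi_{s^i}$ is positive. Then $\|w\|^2=2k^2t^2T=1/k\le1$, and
$$L_{\mathcal P}(w)-L_{\mathcal P}(0)=p\Big(\frac{t^2k}2-2Mtc_k\Big)\le p\Big(\frac1{4k^2T}-\frac M{2k^2\sqrt T}\Big)\le-\frac{\sqrt T}{4k^2N}.\tag{9}$$
The last step uses $M\ge T^{-1/2}$ and $pM=T/N$.

Since $T\le N$, we have $10T/N^2\le\sqrt T/(8k^2N)$ once $\sqrt N\ge80k^2$. This holds for all sufficiently large $N$. Subtracting (9) from (8) shows that the average excess risk is at least $\sqrt T/(8k^2N)$. So some choice of the parities has at least this excess risk.

Finally, suppose that $d\ge\sqrt n$. Use the construction of Case 1 with $T=\lceil\sqrt n\rceil$ and $p=1$. Switching $w_i$ from $T^{-1/2}$ to $0$ gives sample laws with KL divergence at most $n/T^2\le1$. By Pinsker's inequality, the two testing errors again sum to at least $1/4$. The excess risk is thus at least $1/(32T)$. ∎

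## Appendix B. Omitted Proofs in Sections V and VI

**Proof of Theorem 5.** The loss is at most one, so we may assume $k^2\le n\epsilon$. Put $N'=n\epsilon/k^2$ and
$$m'=\lceil N'^{2/3}+MN'+4\log n\rceil,\qquad m=km'.$$
Project and truncate the features as in Algorithm 2. Parametrize a network on $\mathbb R^m$ by $(\mathbf A,\sqrt k\,b)$, where $\mathbf A\in\mathbb R^{k\times m}$ has rows of norm at most $2$ and $\|b\|\le1$. This parameter set has Gaussian width at most $3k\sqrt m$.

The hidden activations are bounded by $5$ in absolute value. So changing the parameters changes a record's loss by at most
$$O(1)\cdot\max\big\{\|(\mathbf A-\mathbf A')\tilde x\|,\ \sqrt k\,\|b-b'\|\big\}.$$
The unit sphere of $\mathbb R^k$ has a $\frac12$-net $E$ with at most $5^k$ points, and $\|u\|\le2\max_{e\in E}\langle e,u\rangle$ [19]. Hence Assumption 1 holds with $G=O(1)$ and $K=2\cdot5^k$.

Run Algorithm 1 and return the network with weights $(\mathbf A\Phi,b)$. By Theorem 1, this is $(\epsilon,\delta)$-DP, and the excess empirical risk on the projected data is
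$$O\Big(\frac{\Lambda k^{3/2}\sqrt m}{n\epsilon}\Big)=O\Big(\frac{\Lambda\sqrt{m'}}{N'}\Big).$$
Symmetrization, contraction and $\|b\|_1\le\sqrt k$ bound (5) by $O(\sqrt{k/n})$.

Let $h^*$, with weights $(a_t^*,b^*)$, minimize the risk over $\mathcal H_k$. Compare with the projected network having weights $(\Phi a_t^*,b^*)$. The probability that this network is infeasible, or that a given feature is truncated, is at most $(k+1)e^{-m/2}\le1/n$. These events cost $O(1/n)$ in risk.

By Cauchy–Schwarz and the variance bound in Lemma 4(b), the prediction of this network at $\Phi x$ differs from $h^*(x)$ by $O(k/m)=O(1/m')$ in mean square. As in (7), its expected risk exceeds that of $h^*$ by $O(1/m'+M/\sqrt{m'})$. The total excess risk is therefore
$$O\Big(\sqrt{\frac kn}+\frac1{m'}+\frac M{\sqrt{m'}}+\frac{\Lambda\sqrt{m'}}{N'}\Big).$$
Substituting $m'$ proves the theorem. ∎

**Proof of Theorem 6.** Replace the layers one at a time. This shows that the predictions of two networks in $\mathcal W$ differ by at most
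$$R^{L-1}\Big(\|(\mathbf W_1-\mathbf W_1')x\|+\sum_{l=2}^L\|\mathbf W_l-\mathbf W_l'\|_{\mathrm{op}}\Big).$$
The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points. Each of the $L$ norms above is at most twice the maximum of the corresponding linear or bilinear form over this net [19]. For fixed net points, each form is a linear functional of the weights with norm at most one. Hence Assumption 1 holds with $G=2SLR^{L-1}$ and $K=L\cdot81^k$.

The set $\mathcal W$ lies in a ball of radius $R\sqrt L$ in $\mathbb R^P$, so $\omega(\mathcal W)\le R\sqrt{LP}$. Theorem 1 now gives privacy and the second term of the bound.

The network class has Rademacher complexity at most $CR^L\sqrt{L/n}$ [26, Thm. 1]. Symmetrization and contraction then bound (5) by $CSR^L\sqrt{L/n}$, which is the first term. ∎
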